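# Lipschitz Learning on Point Clouds: A High Resolution Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz learning, which extends labels over a geometric graph by solving the graph infinity Laplace equation. Suppose the data cover a convex domain at resolution $\delta$ and the graph has bandwidth $h$. The best known general bound on the distance to the continuum limit is $(\delta/h)^{1/4}+h^{1/5}$, which is $\delta^{1/9}$ at the best bandwidth. We show that, for the usual bounded smooth kernels, the worst-case error has order $h+\delta/h$, up to the square root of a logarithm. The optimal exponent of $\delta$ is therefore $1/2$. The upper bound requires neither smoothness of the limit nor a nonvanishing gradient. Its proof repeatedly quantizes a vertex and a point of the domain to a common center in the dataset. We also obtain improved rates for unweighted graphs, manifolds, and random samples.

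## 1 Introduction

### 1.1 Lipschitz Learning

Graph-based semi-supervised learning propagates a few known labels through a large unlabeled dataset. Let $X$ be a finite subset of a compact set $\Omega\subset\mathbb R^N$, and suppose that a function $g$ is observed on a nonempty set $O'\subset X$. Given a kernel $K$ and a bandwidth $h$, let $K_{xz}\triangleq K(\|x-z\|/h)$. Distinct points $x,z\in X$ are neighbors, written $z\sim x$, if $K_{xz}>0$. Lipschitz learning [1, 2] outputs the function $v:X\to\mathbb R$ that equals $g$ on $O'$ and satisfies

$$
\max_{z\sim x}K_{xz}\bigl(v(z)-v(x)\bigr)=\max_{z\sim x}K_{xz}\bigl(v(x)-v(z)\bigr),\qquad x\in X\setminus O'. \tag{1}
$$

Unlike Laplacian regularization, this method remains informative when the number of labels stays fixed and the dataset grows [3, 4]. Its continuum counterpart is the absolutely minimizing Lipschitz extension (AMLE) $u$ of $g$ from a closed set $O\subset\Omega$ [5, 6]. Continuum limits without rates were established in [4, 7].

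Let $d_\Omega$ be the shortest path metric of $\Omega$. We say that an instance has *resolution* $\delta$ if, in this metric, every point of $\Omega$ is within $\delta$ of $X$, and the Hausdorff distance between $O$ and $O'$ is at most $\delta$. For convex $\Omega$ and $L$-Lipschitz $g$, the estimate of Bungert, Calder, and Roith [8] gives

$$
\max_X|v-u|\le CL\left((\delta/h)^{1/4}+h^{1/5}\right). \tag{2}
$$

The best bandwidth yields $\delta^{1/9}$. If the gradient of $u$ is bounded away from zero, their rate improves to $\delta^{1/5}$. For $n$ random points in dimension $d$, the same authors later used first-passage percolation to obtain the rate $n^{-1/(9d)}$, up to logarithms, at bandwidths near the connectivity threshold [9]. To our knowledge, these are the best available general rates, and the true exponents have remained open.

### 1.2 Problem Statement

Fix a convex body $\Omega\subset\mathbb R^d$ with $d\ge2$. We wish to determine

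$$
\mathcal E(\delta,h)\triangleq\sup\,\max_X|v-u|,
$$

where the supremum is over all instances of resolution $\delta$ with a $1$-Lipschitz $g$. For a class of kernels that includes the truncated Gaussian, Epanechnikov, and triangular kernels, we will prove that

$$
c\left(h+\frac\delta h\right)\le\mathcal E(\delta,h)\le C\left(h+\frac\delta h\sqrt{\log\frac h\delta}\right),\qquad C\delta\le h\le c. \tag{3}
$$

Our starting point is an idea of Koyuncu [10], who studied quantizing several sources to a common cluster center. The sum of the distortions of two sources is stationary at their ideal center. Replacing that center by a codepoint at distance $\delta$ therefore costs only order $\delta^2$. In our setting, the codebook is $X$. One source is a vertex, whose distance is measured in the graph, and the other is a point of $\Omega$. We show that the excess distortion of this quantizer controls the learning error.

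Several other ingredients come from earlier work. Comparing two functions through a pair of points and their midpoint is a form of the argument of Armstrong and Smart [11], which also underlies [8]. Following a walk of nondecreasing slope goes back to Le Gruyer [12]. The concave change of the unknown is classical [6]. Second-order discretization errors appear for smooth test functions in [4], and for graph distances in [13]. The new steps are to quantize the center within the comparison argument, and to shorten the steps of the walk as the slope grows. The second step removes the polynomial loss that small gradients cause in (2).

### 1.3 Application Scenarios

The main scenario is a dataset of $n$ independent samples from a $d$-dimensional convex body. Up to logarithms, we obtain the rates $n^{-1/(2d+1)}$ for unweighted graphs, $n^{-1/(2d)}$ for smooth kernels, and $n^{-1/(2d-1)}$ for inverse distance weights. Our deterministic bounds also cover manifolds and nonconvex domains.

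Equation (1) also arises in numerical analysis. When $X$ is a grid and $K(t)=1/t$, it is a wide stencil scheme for the infinity Laplacian of the type introduced by Oberman [14]. Our upper bound applies to this scheme as well. Rates for related two-scale schemes can be found in [15].

### 1.4 Organization of the Paper

Section 2 collects definitions and known facts. Section 3 analyzes the common center quantizer. Section 4 converts its excess distortion into bounds on the learning error. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

We assume that $(\Omega,d_\Omega)$ is a compact geodesic space of diameter $D$, and that $g:\Omega\to\mathbb R$ is $L$-Lipschitz for $d_\Omega$. The closed ball in this space is denoted by $B(z,R)$. The positive constants $c$ and $C$ may change from line to line.

A *kernel* is a nonincreasing function $K:(0,\infty)\to[0,\infty)$ that vanishes on $(1,\infty)$, and for which $tK(t)$ attains a positive maximum $\sigma$ at some $t_0\in(0,1]$. It has a *smooth peak* if $t_0<1$ can be chosen so that $K$ is twice continuously differentiable near $t_0$. On $(0,1]$, examples are $1-t$, $1-t^2$, $e^{-\beta t^2}$ with $\beta>1/2$, and $1/t$. The unweighted graph, with $K=1$ on $(0,1]$, does not have a smooth peak.

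We measure the local nonconvexity of $\Omega$ by

$$
\xi\triangleq\sup\left\{\frac{d_\Omega(x,y)}{\|x-y\|}-1:\ x,y\in\Omega,\ 0<\|x-y\|\le3h\right\}.
$$

Thus, $\xi=0$ for convex $\Omega$. Give each edge the length $\ell(x,z)\triangleq(1+\xi)\sigma h/K_{xz}$, and let $d_G$ be the resulting shortest path metric. The bound $tK(t)\le\sigma$ and the monotonicity of $K$ imply

$$
\ell(x,z)\ge d_\Omega(x,z),\qquad\text{and}\qquad \ell(x,z)\le(1+\xi)t_0h\ \text{ if }\ 0<\|x-z\|\le t_0h. \tag{4}
$$

The *slope* of a path is the increase of $v$ from its first to its last vertex, divided by its length. Equation (1) says that, at an unlabeled vertex, the steepest ascending and descending edges are equally steep.

We will use three known facts.

**(F1)** On a connected graph, the solution $v$ exists and is unique. It lies between the smallest and the largest label, and its Lipschitz constant for $d_G$ equals that of the labels [2, 12]. Since $d_G\ge d_\Omega$, this constant is at most $L$.

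**(F2)** The AMLE $u$ exists, is unique, is $L$-Lipschitz, and satisfies comparison with distance functions outside $O$ [16, 17]. On a punctured ball, this comparison gives the following. If $d_\Omega(z,O)>R$, then

$$
u(z)-u(y)\le\frac{d_\Omega(z,y)}R\Bigl(u(z)-\min_{B(z,R)}u\Bigr),\qquad y\in B(z,R). \tag{5}
$$

The same holds for $-u$.

**(F3)** Let $\Omega$ be a convex body, and let $\psi$ be smooth. If $u-\psi$ has a local maximum at an interior point of $\Omega\setminus O$, then $\Delta_\infty\psi\triangleq\nabla\psi^T(\nabla^2\psi)\nabla\psi\ge0$ at that point [6].

## 3 Quantizing to a Common Center

The upper bound uses only three properties of the graph. They involve a length $r$ and a number $\eta\in(0,1/8]$.

- **(P1)** Every edge satisfies $d_\Omega(x,z)\le\min\{\ell(x,z),r\}$.
- **(P2)** For all $x\in X$ and $y\in\Omega$ with $d_\Omega(x,y)\ge r$, some neighbor $z$ of $x$ satisfies $\ell(x,z)\le r$ and
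$$
(1-\eta)\,\ell(x,z)+d_\Omega(z,y)\le d_\Omega(x,y). \tag{6}
$$
- **(P3)** Vertices with $d_\Omega(x,x')\le r$ satisfy $d_G(x,x')\le2r$.

The left side of (6) is a weighted distortion for quantizing $x$ and $y$ to the common center $z$. We call $\eta$ the *excess distortion*. The following lemma estimates it.

**Lemma 1.** *There are constants $c,C$ that depend only on $K$ such that the following holds. Suppose $\xi\le c$, and every point of $\Omega$ is within $\delta\le ch$ of $X$. Then (P1)–(P3) hold with $r=8h$ and $\eta=C(\xi+\delta/h)$. If $K$ has a smooth peak, they hold with $\eta=C(\xi+\delta^2/h^2)$.*

*Proof.* Property (P1) follows from (4), since neighbors satisfy $\|x-z\|\le h$.

We prove (6) whenever $d_\Omega(x,y)\ge2h$. It suffices to treat $d_\Omega(x,y)=2h$, because a farther target can be replaced by the point at distance $2h$ on a geodesic toward it. Let

$$
e(z)\triangleq\ell(x,z)+d_\Omega(z,y)-2h. \tag{7}
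$$

If $t_0h/2\le\ell(x,z)\le2h$ and $e(z)\le\epsilon h$, then (6) holds with $\eta=2\epsilon/t_0$.

For a general kernel, take the point at distance $t_0h-\delta$ from $x$ on a geodesic to $y$, and let $z$ be a vertex within $\delta$ of it. By (4), we have $t_0h-2\delta\le\ell(x,z)\le(1+\xi)t_0h$. Also, $d_\Omega(z,y)\le2h-t_0h+2\delta$. Hence $e(z)\le\xi h+2\delta$.

Now suppose that $K$ has a smooth peak. Let $z_0$ be the point at distance $t_0h$ on the same geodesic, and let $z$ be a vertex within $\delta$ of $z_0$. For $p\in\mathbb R^N$ near $z_0$, define

$$
F(p)\triangleq\frac{\sigma h}{K(\|x-p\|/h)}+\|p-y\|-\|x-y\|.
$$

The first term is at least $\|x-p\|$, so $F\ge0$. Moreover,

$$
F(z_0)\le t_0h+(2h-t_0h)-\frac{2h}{1+\xi}\le2\xi h.
$$

We have $t_0h/(1+\xi)\le\|x-z_0\|\le t_0h$ and $\|z_0-y\|\ge h/(1+\xi)$. For small $c$, the Hessian of $F$ therefore has norm at most $C/h$ on the Euclidean ball of radius $\delta$ around $z_0$. The linear terms in the Taylor expansions of $F(z)$ and $F(2z_0-z)$ cancel, which gives

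$$
F(z)\le F(z)+F(2z_0-z)\le2F(z_0)+C\delta^2/h.
$$

Consequently,

$$
e(z)\le(1+\xi)\bigl(F(z)+\|x-y\|\bigr)-2h\le C(\xi+\delta^2/h^2)h.
$$

The required bounds on $\ell(x,z)$ follow from the continuity of $K$ at $t_0$. In both cases, $\eta\le1/8$ if $c$ is small.

For (P3), apply (6) repeatedly with target $x'$. This reaches a vertex within $2h$ of $x'$ along a path of length at most $8h/(1-\eta)\le10h$. Divide a geodesic from that vertex to $x'$ into at most $4/t_0+1$ pieces of length at most $t_0h/2$. Move each division point to a vertex within $\delta\le t_0h/4$ of it. By (4), the resulting path has length at most $(1+\xi)(4+t_0)h\le6h$. The total is at most $16h=2r$. ∎

We also need common centers at larger scales. Given a vertex $z$ and a point $y\in\Omega$, apply (P2) repeatedly until the distance to $y$ is less than $r$. The process stops because this distance strictly decreases and $X$ is finite. We call the result a *greedy path* toward $y$. By summing (6), an initial part of this path that has length $P$ and ends at $z'$ satisfies

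$$
(1-\eta)P+d_\Omega(z',y)\le d_\Omega(z,y). \tag{8}
$$

Together with (P3), this shows that the graph is connected.

Suppose that $d_\Omega(z,y)=R\ge8r$, and let $z'$ be the first vertex of the greedy path within $R/2$ of $y$. Write $p=d_G(z,z')$ and $q=d_\Omega(z',y)$. Then $q\ge R/2-r\ge3R/8$, and (8) gives $p\le5R/7\le2q$. Thus $p+q\le R+\eta p\le R+2\eta q$. We have found a center with

$$
0<q\le R/2,\qquad (1-2\eta)q\le R-p. \tag{9}
$$

## 4 From Excess Distortion to Learning Error

Suppose that (P1)–(P3) hold, and that the Hausdorff distance between $O$ and $O'$ is at most $r$. After scaling and adding a constant, we may assume $L=1$ and $0\le u\le D$. For a parameter $\lambda>0$, let

$$
U\triangleq\frac{1-e^{-\lambda u}}\lambda,\qquad w\triangleq v-U,\qquad\tau\triangleq\frac{16\eta}\lambda.
$$

The function $U$ is $1$-Lipschitz, and $u-\lambda D^2/2\le U\le u$. Therefore,

$$
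v-u\le w\ \text{ on }X,\qquad w\le2r+\lambda D^2/2\ \text{ on }O'. \tag{10}
$$

Fix a scale $R\ge8r$. Call a path with at least one edge *admissible* if it is a single edge or has length at most $R$. For a vertex $z$, let $s_R(z)$ be the largest slope of an admissible path that starts at $z$. Let $b_R(z)$ be the least $b\ge0$ such that $U(z)-U(y)\le b\,d_\Omega(z,y)$ for all $y\in B(z,R)$. Define

$$
m_R\triangleq\max\{s_R,b_R\}\in[0,1],\qquad\Phi_R\triangleq w+R\,m_R.
$$

If $d_G(x,z)\le R/2$, then both $v(x)-v(z)$ and $U(z)-U(x)$ are at most $Rm_R(z)/2$. Hence

$$
w(x)\le\Phi_R(z)\qquad\text{whenever }d_G(x,z)\le R/2. \tag{11}
$$

The purpose of $U$ is to make (5) strict. By the convexity of $\sinh$, for $t>0$ and $\beta\in[0,1]$,

$$
\frac{e^{\beta t}-1}{e^t-1}=e^{-(1-\beta)t/2}\,\frac{\sinh(\beta t/2)}{\sinh(t/2)}\le\beta e^{-(1-\beta)t/2}.
$$

Suppose $d_\Omega(z,O)>R$. Put $H=u(z)-\min_{B(z,R)}u$ and $H'=U(z)-\min_{B(z,R)}U$, so that $H'\le H$. If $d_\Omega(z,y)=\beta R\le R$, then (5) yields

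$$
U(z)-U(y)\le e^{-\lambda u(z)}\frac{e^{\lambda\beta H}-1}{\lambda}\le\beta H'e^{-(1-\beta)\lambda H'/2}.
$$

If $H'>0$, every minimizer of $U$ on $B(z,R)$ must therefore have $\beta=1$. In all cases, we obtain

$$
R\,b_R(z)=U(z)-\min_{B(z,R)}U, \tag{12}
$$

and, for $y\in B(z,R/2)$,

$$
U(z)-U(y)\le b_R(z)\,d_\Omega(z,y)\,e^{-\lambda Rb_R(z)/4}. \tag{13}
$$

Where the slope is large enough, the exponential factor in (13) pays for the excess distortion in (9). This lets us move through the graph without decreasing $\Phi_R$.

**Lemma 2.** *Let $z$ be a vertex with $d_\Omega(z,O')>3R$ and $Rm_R(z)>\tau$. There is a vertex $z'$ with $d_\Omega(z,z')\le R$ such that*

$$
\Phi_R(z')\ge\Phi_R(z),\qquad m_R(z')\ge m_R(z).
$$

*Moreover, if $m_R(z')=m_R(z)$, then $v(z')>v(z)$.*

*Proof.* Write $s,b,m$ for the values of $s_R,b_R,m_R$ at $z$, and $s',b',m'$ for their values at $z'$. Every vertex within $R$ of $z$ is unlabeled and is farther than $R$ from $O$.

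*Case 1: $m=s$.* Take an admissible path of slope $s$ from $z$. Let $(z,z')$ be its first edge, let $t=\ell(z,z')$, and put $\bar t=\min\{t,R\}$. We claim that

$$
s'\ge s,\qquad v(z')-v(z)\ge s\bar t-(R-\bar t)(s'-s). \tag{14}
$$

If the path is a single edge, then $v(z')-v(z)=st$. Equation (1) at $z'$ provides an ascending edge of slope at least $s$, and (14) follows.

Otherwise, the path has length $P\in(t,R]$, and its remainder is admissible from $z'$. Thus

$$
sP\le v(z')-v(z)+s'(P-t).
$$

The first edge is itself admissible, so $v(z')-v(z)\le st$. These two inequalities give (14).

By (P1), we have $d_\Omega(z,z')\le\bar t$, so that $U(z')-U(z)\le m'\bar t$. Since $m'\ge s'\ge s$,

$$
\Phi_R(z')-\Phi_R(z)\ge s\bar t-(R-\bar t)(m'-s)-m'\bar t+R(m'-s)=0.
$$

If $m'=m$, then $s'=s$, and (14) gives $v(z')>v(z)$.

*Case 2: $m=b$.* By (12), there is a point $y$ with $d_\Omega(z,y)=R$ and $U(z)-U(y)=bR$. Let $z'$ be the common center of $z$ and $y$ from (9). Then $d_\Omega(z,z')\le p<R$, so $U(z)-U(z')\le bp$. It follows that

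$$
b'q\ge U(z')-U(y)\ge b(R-p)\ge(1-2\eta)bq.
$$

In particular, $b'\ge3b/4$, and thus $\lambda Rb'/4>3\lambda\tau/16=3\eta$. For $\eta\le1/8$, we have $e^{-3\eta}\le1-2\eta$. Applying (13) at $z'$ and then (9), we obtain

$$
b(R-p)\le U(z')-U(y)<(1-2\eta)b'q\le b'(R-p).
$$

This shows that $m'\ge b'>b=m$. A shortest path from $z'$ to $z$ is admissible, so $v(z)-v(z')\le s'p$. Therefore,

$$
\Phi_R(z)=v(z)-U(y)\le w(z')+s'p+b'(R-p)\le\Phi_R(z').\qquad∎
$$

Lemma 2 applies to small slopes only if $R$ is large. On the other hand, $\Phi_R$ is a poor approximation of $w$ if $R$ and the slope are both large. We resolve this conflict by using all dyadic scales. Let

$$
R_0\triangleq\max\{8r,D\sqrt\eta\},\qquad R_j\triangleq2^jR_0,\qquad\tau_j\triangleq\tau+2^{-j}R_0,
$$

and abbreviate the subscript $R_j$ to $j$. Define

$$
A_j\triangleq O'\cup\bigl\{x\in X:\ R_jm_j(z)>\tau_j\text{ for some }z\text{ with }d_G(x,z)\le R_j/2\bigr\},
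$$

and $M_j\triangleq\max_{A_j}w$. Since $m_0\le1$, we have $A_0=O'$.

**Lemma 3.** *The following hold for every $j\ge0$.*

1. *If a vertex $x$ satisfies $d_\Omega(x,A_j)\le8R_j$, then $w(x)\le M_j+41\tau_j$.*
2. *If a vertex $z$ satisfies $d_\Omega(z,A_j)>2R_{j+1}$, then $R_{j+1}m_{j+1}(z)\le3\tau_j$.*
3. *We have $M_{j+1}\le M_j+44\tau_j$.*

*Proof.* For the first claim, follow a greedy path from $x$ toward a nearest vertex of $A_j$, and append that vertex. By (P2), (P3), and (8), consecutive vertices have graph distance at most $2r\le R_j/4$, and these distances sum to at most $10R_j$. Group consecutive steps until their accumulated length reaches $R_j/4$. This gives a sequence $x=x_0,\ldots,x_k\in A_j$ with $k\le41$ and $d_G(x_i,x_{i+1})\le R_j/2$.

Stop the sequence at its first member of $A_j$. For each earlier $x_i$, the definition of $A_j$ gives $R_jm_j(x_{i+1})\le\tau_j$. By (11), we have $w(x_i)\le w(x_{i+1})+\tau_j$. Summing proves the claim.

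For the second claim, every vertex $x$ within $2R_{j+1}$ of $z$ lies outside $A_j$, so $m_j(x)\le\tau_j/R_j$. Each edge of a path from $z$ that is admissible at scale $R_{j+1}$ starts at such a vertex. Hence $R_{j+1}s_{j+1}(z)\le2\tau_j$.

Next, $d_\Omega(z,O)>R_{j+1}$. By (12), we have $R_{j+1}b_{j+1}(z)=U(z)-U(y)$ for some $y\in B(z,R_{j+1})$. A greedy path from $z$ toward $y$ has length at most $\frac87R_{j+1}$ and ends within $r$ of $y$. All its vertices satisfy $b_j\le\tau_j/R_j$, so

$$
U(z)-U(y)\le\frac{\tau_j}{R_j}\left(\frac87R_{j+1}+r\right)\le3\tau_j.
$$

For the third claim, let $x\in A_{j+1}$. By the first claim, we may assume $d_\Omega(x,A_j)>4R_{j+1}$. Then $x\notin O'$, so there is a vertex $z$ with $d_G(x,z)\le R_{j+1}/2$ and $R_{j+1}m_{j+1}(z)>\tau$. It satisfies $d_\Omega(z,A_j)>3R_{j+1}$.

Starting from $z$, apply Lemma 2 at scale $R_{j+1}$ for as long as the distance to $A_j$ exceeds $3R_{j+1}$. The hypotheses remain valid because $O'\subset A_j$ and $m_{j+1}$ does not decrease. The pair $(m_{j+1},v)$ increases strictly in lexicographic order, so no vertex is visited twice. The walk therefore stops at a vertex $z^*$ with

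$$
2R_{j+1}<d_\Omega(z^*,A_j)\le3R_{j+1}.
$$

Both previous claims apply to $z^*$. Together with (11), they give

$$
w(x)\le\Phi_{j+1}(z)\le\Phi_{j+1}(z^*)\le M_j+41\tau_j+3\tau_j.\qquad∎
$$

Summing over the scales leads to the following theorem.

**Theorem 1.** *Suppose that (P1)–(P3) hold, and that the Hausdorff distance between $O$ and $O'$ is at most $r$. Then, for an absolute constant $C$,*

$$
\max_X|v-u|\le CL\left(r+D\sqrt{\eta\log(1/\eta)}\right).
$$

*Proof.* Let $J\ge0$ be the least integer with $8R_J\ge D$. Then $J\le\frac12\log_2(1/\eta)$, and the first claim of Lemma 3 applies to every vertex at scale $R_J$. The third claim and (10) now yield

$$
\max_X(v-u)\le M_0+44\sum_{j=0}^J\tau_j\le2r+\frac{\lambda D^2}2+88R_0+\frac{704(J+1)\eta}\lambda.
$$

Choose $\lambda=D^{-1}\sqrt{\eta\log(1/\eta)}$. Replacing $g$ by $-g$ gives the same bound for $u-v$. ∎

We can now insert the estimates of Section 3.

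**Theorem 2.** *Consider an instance of resolution $\delta\le ch$ with $\xi\le c$. Let $\epsilon=\xi+\delta^2/h^2$ if $K$ has a smooth peak, and $\epsilon=\xi+\delta/h$ otherwise. Then*

$$
\max_X|v-u|\le CL\left(h+D\sqrt{\epsilon\log(1/\epsilon)}\right),
$$

*where $c$ and $C$ depend only on $K$.*

*Proof.* Apply Theorem 1 with the values of $r$ and $\eta$ from Lemma 1. ∎

Two special cases are worth recording.

**Example 1.** Let $\Omega$ be convex, so that $\xi=0$. For a kernel with a smooth peak, Theorem 2 is the upper bound in (3). The bandwidth $h=\delta^{1/2}\log^{1/4}(1/\delta)$ gives an error of order at most $\delta^{1/2}\log^{1/4}(1/\delta)$. For any other kernel, including that of the unweighted graph, $h=(\delta\log(1/\delta))^{1/3}$ gives an error of order at most $(\delta\log(1/\delta))^{1/3}$. Both rates improve on $\delta^{1/9}$, and also on the rate $\delta^{1/5}$ that [8] obtains for a nonvanishing gradient. ∎

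**Example 2.** Let $\Omega$ be a compact connected $C^2$ submanifold without boundary, or the closure of a bounded $C^2$ domain. Such sets have positive reach, so $\xi=O(h^2)$ [18]. A kernel with a smooth peak and $h=\sqrt\delta$ gives an error of order at most $\sqrt{\delta\log(1/\delta)}$. ∎

For random data, what matters is the volume of the set of good centers. This volume depends on how far a center can move along the segment between the two sources.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be a convex body, $d\ge2$. Suppose that $X$ contains $n$ independent samples from a density that is bounded below on $\Omega$, and that the Hausdorff distance between $O$ and $O'$ is at most $h$. Let $k=d+1$ for a general kernel, $k=d$ for a kernel with a smooth peak, and $k=d-1$ for $K(t)=1/t$. If $nh^d\ge C\log n$ and $h\le D$, then with probability at least $1-n^{-2}$,*

$$
\max_X|v-u|\le CL\left(h+\Bigl(\frac{\log n}{nh^d}\Bigr)^{1/k}\sqrt{\log n}\right).
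$$

*Here $C$ depends on $\Omega$, $K$, and the lower bound on the density. In particular, $h=n^{-1/(d+k)}$ gives the rate $n^{-1/(d+k)}$, up to logarithms.*

*Proof.* Rectangular boxes of arbitrary orientation have finite VC dimension. By the $\varepsilon$-net theorem [19], with probability at least $1-n^{-2}$, every box in $\Omega$ of volume at least $C\log n/n$ contains a sample. On this event, every point of $\Omega$ is within $C(\log n/n)^{1/d}$ of $X$. Lemma 1 gives (P1) and (P3), and together with Theorem 1 it settles the case $k=d$.

For the other cases, we improve (P2). In the notation of (7), choose coordinates with $x=0$ and $y=(2h,0)$. Let $\theta$ be small. If $z=(t,\zeta)$ with $t\in[t_0h/2,t_0h]$ and $\|\zeta\|\le\theta h$, then

$$
\|z\|\le t+\theta^2h/t_0,\qquad\|z-y\|\le2h-t+\theta^2h/2.
$$

For a general kernel, restrict $t_0h-t$ to $[\theta^2h/t_0,\,2\theta^2h/t_0]$. Then $\ell(x,z)\le t_0h$ by (4), so $e(z)\le C\theta^2h$. For $K(t)=1/t$, take $t_0=1/2$. Here $\ell(x,z)=\|z\|$, so $e(z)\le C\theta^2h$ throughout $t\in[h/4,h/2]$. In both cases, $t_0h/2\le\ell(x,z)\le2h$.

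Fix a Euclidean ball $B_0\subset\Omega$ and put $\gamma=\theta h/D$. By convexity, $\Omega$ contains $(1-\gamma)[x,y]+\gamma B_0$. This is a tube of radius $c\theta h$ that lies within $\theta h$ of $[x,y]$. Its axis is parallel to $[x,y]$ and has endpoints within $\theta h$ of $x$ and $y$. The good centers in $\Omega$ thus include a box of volume $ch^d\theta^k$. This box contains a sample if $\theta=C(\log n/(nh^d))^{1/k}$. Hence (P2) holds with $\eta=C\theta^2$, and Theorem 1 applies. ∎

The volume estimate for $k=d+1$ is the lens estimate used for hop distances in [20].

## 5 Tightness of the High Resolution Analysis

Since the excess distortion is of order $\delta^2/h^2$, one might hope for a learning error of the same order. We now show that the square root in Theorem 1 is necessary. We place the data on concentric cylinders. The steepest edges then stay on their own cylinder, even if the gradient is tilted away from it by an angle of order $\delta/h$.

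Throughout this section, $\Omega\subset\mathbb R^d$ is a convex body with $d\ge2$, and $K$ is bounded and has a smooth peak. Constants depend only on $\Omega$ and $K$, and $C\delta\le h\le c$.

### 5.1 The Instance

Translate $\Omega$ into the half-space $\{x_1\ge1\}$. Let $(\rho,\varphi)$ be polar coordinates for $(x_1,x_2)$, and let $\zeta\in\mathbb R^{d-2}$ denote the remaining coordinates. For $a\in(0,1]$, let

$$
g_a\triangleq\varphi+a\rho.
$$

Fix a Euclidean ball in $\Omega$ with center $x_0$ and radius $4r_0$. We may assume $h\le r_0$. The labeled set is $O=S\cup\{o\}$, where

$$
S=\{x:r_0\le\|x-x_0\|\le2r_0\},\qquad\|o-x_0\|=3r_0.
$$

Set $g=g_a$ on $S$ and $g(o)=-A$. Choose the constant $A$ so large that, for every $a$, the value $-A$ is the smallest label, and the Lipschitz constant $L$ of $g$ is attained by $o$ and some $o'\in S$. Then $c\le L\le C$. Extend $g$ to an $L$-Lipschitz function on $\Omega$.

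Let $X$ consist of $o$ and all points of $\Omega$ with

$$
\rho\in\delta'\mathbb Z,\qquad\varphi\in c_2\delta'\mathbb Z,\qquad\zeta\in\delta'\mathbb Z^{d-2},
$$

where $\delta'=c_1\delta$, and let $O'=X\cap O$. For a small constant $c_1$ and any $c_2\in(0,1]$, this instance has resolution $\delta$. The constant $c_2$ will be fixed below, so $X$ has $O(\delta^{-d})$ points. Write $E=\max_X|v-u|$.

### 5.2 The Error Due to the Bandwidth

Since $u$ is $L$-Lipschitz, it is affine with slope $L$ on $[o,o']$. Choose an unlabeled vertex $x$ within $\delta$ of $o$. Choose a vertex $y$ within $\delta$ of the point of $[o,o']$ at distance $t_0h/2$ from $o$. Then $K_{xy}\ge K(t_0)$, and

$$
v(x)+A\le L\delta+E,\qquad v(y)-v(x)\ge L(t_0h/2-2\delta)-2E.
$$

By (F1), we have $v\ge-A$. Equation (1) at $x$ therefore implies

$$
K(t_0)\bigl(L(t_0h/2-2\delta)-2E\bigr)\le(L\delta+E)\sup K.
$$

Since $h\ge C\delta$, we conclude that

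$$
E\ge ch. \tag{15}
$$

### 5.3 The Error Due to the Resolution

Suppose in addition that, for a small constant $c_3$,

$$
\max\{a,h\}\le c_3\delta/h. \tag{16}
$$

We claim that $g_a$ satisfies (1) at every vertex $x$ with $\|x-x_0\|<r_0$. Write $\rho=\rho(x)$.

First consider the neighbors on the same cylinder as $x$. The reflection $\varphi\mapsto2\varphi(x)-\varphi$ permutes them, preserves their distances to $x$, and reverses the signs of the increments of $g_a$. Among these neighbors, the steepest ascent and descent are therefore equal.

One such neighbor $z$ has $\zeta(z)=\zeta(x)$ and lies at a distance within $Cc_2\delta'$ of $t_0h$ from $x$. Since $tK(t)$ is stationary at $t_0$, we have $\|x-z\|/\ell(x,z)\ge1-Cc_2^2(\delta'/h)^2$. An arc is longer than its chord, so

$$
\frac{|g_a(z)-g_a(x)|}{\ell(x,z)}\ge\frac1\rho\left(1-Cc_2^2\Bigl(\frac{\delta'}h\Bigr)^2\right). \tag{17}
$$

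Now let $z$ be a neighbor on another cylinder. Put $\beta=|\rho(z)-\rho|/\|z-x\|$, so that $\delta'/h\le\beta\le1$. We have $\rho(z)\ge\rho-\beta h$ and

$$
4\rho\,\rho(z)\sin^2\frac{\varphi(z)-\varphi(x)}2\le(1-\beta^2)\|z-x\|^2.
$$

Using $|\varphi(z)-\varphi(x)|\le h$ and $\ell(x,z)\ge\|z-x\|$, we obtain

$$
\frac{|g_a(z)-g_a(x)|}{\ell(x,z)}\le\frac1\rho\left(1-\frac{\beta^2}2+C(\beta h+h^2+a\beta)\right)\le\frac1\rho\left(1-\frac14\Bigl(\frac{\delta'}h\Bigr)^2\right). \tag{18}
$$

The last step holds for small $c_3$, because (16) gives $\max\{a,h\}\le(c_3/c_1)\beta$. For small $c_2$, the bound in (17) exceeds the bound in (18). Both maxima in (1) are then attained on the cylinder of $x$, which proves the claim.

No edge joins the ball inside $S$ to the region outside $S$. Replacing $v$ by $g_a$ on that ball thus gives a solution of (1). By uniqueness, $v=g_a$ there.

The continuum solution is different. Since $\|\nabla g_a\|^2=\rho^{-2}+a^2$,

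$$
\Delta_\infty g_a=\tfrac12\nabla g_a^T\,\nabla\|\nabla g_a\|^2=-a\rho^{-3}.
$$

Let $\psi(x)=g_a(x)+\kappa a\|x-x_0\|^2$. For a small constant $\kappa$, we have $\Delta_\infty\psi\le-a\rho^{-3}+C\kappa a<0$ on $B(x_0,r_0)$. By (F3), the maximum of $u-\psi$ over this ball is attained on its boundary, where $u=g_a$. Hence

$$
u(x_0)\le g_a(x_0)-\kappa r_0^2a.
$$

Evaluating $v-u$ at a vertex within $\delta$ of $x_0$ gives $E\ge\kappa r_0^2a-C\delta$. Since (15) implies $E\ge c\delta$, we arrive at

$$
E\ge ca\qquad\text{whenever (16) holds.} \tag{19}
$$

Together, (15) and (19) give the following theorem.

**Theorem 4.** *Let $\Omega\subset\mathbb R^d$ be a convex body with $d\ge2$, and let $K$ be a bounded kernel with a smooth peak. Then (3) holds. Moreover, for every small $\delta$, there is a single instance of resolution $\delta$, with $O(\delta^{-d})$ points and $L=1$, whose error is at least $c\sqrt\delta$ at every bandwidth $h\in[C\delta,c]$.*

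*Proof.* The upper bound is Theorem 2. For the lower bound, (15) suffices when $h^2\ge c_3\delta$, since then $\delta/h\le h/c_3$. Otherwise, take $a=c_3\delta/h$ and combine (15) with (19).

For the last assertion, take $a=\sqrt{c_3\delta}$. If $h\le a$, then (16) holds and (19) applies. If $h>a$, then (15) applies. In each case, dividing $g$ by $L$ changes only the constants. ∎

In particular, choosing the bandwidth after seeing the data does not improve the exponent $1/2$.

## 6 Conclusion

We have bounded the error of Lipschitz learning through the excess distortion of quantizing two points to a common center. For bounded kernels with a smooth peak on convex bodies, this determines the worst-case error for $C\delta\le h\le c$, up to a factor $\sqrt{\log(h/\delta)}$. It raises the known exponent of the resolution from $1/9$ to its optimal value $1/2$.

We do not know whether the logarithmic factor is needed, or whether the exponent $1/3$ is optimal for unweighted graphs. Our lower bound uses a structured point cloud, so independent samples may admit rates faster than those of Theorem 3. Finally, our bounds vanish only when $h/\delta\to\infty$. Theorem 4 shows that this condition is necessary in the worst case for the kernels it covers, while [9] treats random graphs near the connectivity threshold.

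## References

[1] U. von Luxburg and O. Bousquet, "Distance-based classification with Lipschitz functions," *Journal of Machine Learning Research*, vol. 5, 2004.

[2] R. Kyng, A. Rao, S. Sachdeva, and D. A. Spielman, "Algorithms for Lipschitz learning on graphs," in *Conference on Learning Theory*, 2015.

[3] A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright, and M. I. Jordan, "Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning," in *Conference on Learning Theory*, 2016.

[4] J. Calder, "Consistency of Lipschitz learning with infinite unlabeled data and finite labeled data," *SIAM Journal on Mathematics of Data Science*, vol. 1, 2019.

[5] G. Aronsson, "Extension of functions satisfying Lipschitz conditions," *Arkiv för Matematik*, vol. 6, 1967.

[6] R. Jensen, "Uniqueness of Lipschitz extensions: Minimizing the sup norm of the gradient," *Archive for Rational Mechanics and Analysis*, vol. 123, 1993.

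[7] T. Roith and L. Bungert, "Continuum limit of Lipschitz learning on graphs," *Foundations of Computational Mathematics*, vol. 23, 2023.

[8] L. Bungert, J. Calder, and T. Roith, "Uniform convergence rates for Lipschitz learning on graphs," *IMA Journal of Numerical Analysis*, vol. 43, 2023.

[9] L. Bungert, J. Calder, and T. Roith, "Ratio convergence rates for Euclidean first-passage percolation: Applications to the graph infinity Laplacian," *Annals of Applied Probability*, vol. 34, 2024.

[10] E. Koyuncu, "Quantizing multiple sources to a common cluster center: An asymptotic analysis," arXiv:2010.12546, 2020.

[11] S. N. Armstrong and C. K. Smart, "An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions," *Calculus of Variations and Partial Differential Equations*, vol. 37, 2010.

[12] E. Le Gruyer, "On absolutely minimizing Lipschitz extensions and PDE $\Delta_\infty(u)=0$," *Nonlinear Differential Equations and Applications*, vol. 14, 2007.

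[13] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *Journal of Machine Learning Research*, vol. 21, 2020.

[14] A. M. Oberman, "A convergent difference scheme for the infinity Laplacian: Construction of absolutely minimizing Lipschitz extensions," *Mathematics of Computation*, vol. 74, 2005.

[15] W. Li and A. J. Salgado, "Convergent, with rates, methods for normalized infinity Laplace, and related, equations," arXiv preprint, 2022.

[16] Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson, "Tug-of-war and the infinity Laplacian," *Journal of the American Mathematical Society*, vol. 22, 2009.

[17] T. Champion and L. De Pascale, "Principles of comparison with distance functions for absolute minimizers," *Journal of Convex Analysis*, vol. 14, 2007.

[18] J.-D. Boissonnat, A. Lieutier, and M. Wintraecken, "The reach, metric distortion, geodesic convexity and the variation of tangent spaces," *Journal of Applied and Computational Topology*, vol. 3, 2019.

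[19] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[20] V. Dani, J. Díaz, T. P. Hayes, and C. Moore, "Reconstruction of random geometric graphs: Breaking the $\Omega(r)$ distortion barrier," arXiv:2107.14323.
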